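# SIMULTANEOUSLY EFFICIENT DENSITY ESTIMATION WITH SYMMETRIC KERNELS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f\in L_2(\mathbb R^d)$ with characteristic function $\varphi$. A kernel estimator of $f$ has Fourier transform

$$\hat\varphi_n(t)=A_n(t)\tilde\varphi_n(t),\qquad \tilde\varphi_n(t)=n^{-1}\sum_{j=1}^n e^{it\cdot X_j},\tag{1.1}$$

where $A_n\in L_2$ is the transform of the kernel. For this estimator, or any other with values in $L_2$, put

$$I_n^2=E\int|\hat\varphi_n-\varphi|^2\,dt=(2\pi)^dE\int|\hat f_n-f|^2\,dx .$$

On the line, Watson and Leadbetter [15] found the nonrandom kernel which minimizes $I_n^2$. It is symmetric and depends on $f$. Pickands [8] took its error as the standard of efficiency and sought, by analogy with parametric theory, one estimator sequence which meets the standard at many densities at once. He obtained one, in a truncated-mean sense, for densities whose $|\varphi|^2$ decreases regularly like $\exp(-Ct^\gamma)$. Later procedures match the best member of a restricted family of kernels: the rescalings of one kernel [10], [13], kernels with monotone transform [9], or kernels whose transform is constant on prescribed blocks [5]. Such a family need not contain a nearly optimal kernel when $|\varphi|$ is irregular.

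We determine when the regularity of $|\varphi|$ can be dropped altogether. Let $G$ be a closed subgroup of the orthogonal group $O(d)$, and let

$$J_n^2=\min I_n^2,\qquad K_n=nJ_n^2,$$

the minimum being over all nonrandom $G$-invariant $A_n\in L_2$. For $d=1$ this is the standard of [8]. For $G=O(d)$ it is the error of the best radial kernel, whose whole profile is chosen afresh for each $n$ with knowledge of $f$. If $|\varphi|$ is itself $G$-invariant, it is the minimum over all kernels. We call an estimator sequence *efficient at* $f$ if

$$\limsup_{n\to\infty} I_n^2/J_n^2\le 1 .\tag{1.2}$$

Let $\mathcal F$ be the class of densities in $L_2$ for which $\{t:\varphi(t)\ne0\}$ has infinite Lebesgue measure. This is the hypothesis of Lemma 2.1 of [8], and it ensures that $K_n\to\infty$. Our results are as follows.

(i) An estimator sequence which is efficient at every $f\in\mathcal F$ exists if and only if $G$ has no finite orbit other than $\{0\}$. Thus the best radial kernel can be matched throughout $\mathcal F$ exactly when $d\ge2$. No smoothness, monotonicity, boundedness or tail condition is needed.

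(ii) Let $G=O(d)$ and $d\ge 2$. One estimator sequence satisfies

$$I_n^2/J_n^2\le 1+O\big(K_n^{-(d-1)/(d+1)}\big)\tag{1.3}$$

at every density in $L_2\cap L_{(d+1)/2}$. For $d=2,3$ these are all the square integrable densities.

(iii) No estimator sequence, of kernel type or not, achieves (1.3) with $o$ in place of $O$ at every bounded density in $\mathcal F$.

Section 2 computes $J_n^2$ and measures the dependence of the sampling errors along an orbit. Section 3 bounds the error of estimators which shrink $\tilde\varphi_n$ separately on each orbit. Statement (i) is proved in Section 4, and (ii) and (iii) in Section 5.

Lebesgue measure is written $|B|$, and $[U]_p=(E|U|^p)^{1/p}$. The positive constants $c,C$ never depend on $n$ or on the frequency. Unless we say otherwise, they may depend on $f$, $G$ and fixed exponents.

**2. The best invariant kernel.** Let $\mu_t$ be the distribution of $gt$ when $g$ has the Haar distribution on $G$. Averaging over $\mu_t$ does not change a Lebesgue integral in $t$. Hence, with $\rho(t)=\int|\varphi|^2d\mu_t$, a nonrandom invariant $A_n$ has

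$$I_n^2=\int\{|1-A_n|^2\rho+n^{-1}|A_n|^2(1-\rho)\}\,dt .$$

Minimizing the integrand gives $A_n=a$, where

$$a=\frac{n\rho}{1+(n-1)\rho}\in[0,1],\qquad K_n=\int a(1-\rho)\,dt .\tag{2.1}$$

The sequence $K_n$ increases from $K_1>0$ to $\int_{\{\rho>0\}}(1-\rho)\,dt$. The limit is infinite for $f\in\mathcal F$, because $\int\rho\,dt=\|\varphi\|_2^2$ and $\varphi(t)\neq0$ implies $\rho(t)>0$. Put $L_n=\int a\,dt$. Then

$$K_n\le L_n\le K_n+\|\varphi\|_2^2,\qquad 1+L_n\le CK_n,\qquad L_n\le n\|\varphi\|_2^2 .\tag{2.2}$$

For any probability measure $\mu$ on $\mathbb R^d$, let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$, let $e_x(u)=e^{iu\cdot x}$, and let $\hat\mu(x)=\int e_x\,d\mu$. Define

$$\rho=\|\varphi\|_\mu^2,\qquad \lambda=\sup_{\|w\|_\mu=1}E\Big|\int e_{X_1}\bar w\,d\mu\Big|^2,$$

$$q=E|\hat\mu(X_1-X_2)|^2=\iint|\varphi(u-v)|^2\,d\mu(u)\,d\mu(v).$$

When $\mu=\mu_t$, we regard these as functions of $t$. The expectation defining $\lambda$ equals $\iint\varphi(u-v)\bar w(u)w(v)\,d\mu\, d\mu$. The Cauchy–Schwarz inequality, and the choices $w=\varphi/\sqrt\rho$ and $w=e_x$, therefore give

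$$\rho\le\lambda\le\sqrt q\le1,\qquad \sup_xE|\hat\mu(X_1-x)|^2\le\lambda .\tag{2.3}$$

THEOREM 2.1. *If $G$ has no finite orbit other than $\{0\}$, there is a positive integer $\nu$, depending only on $G$, such that $\int q(t)^\nu dt<\infty$ for every density in $L_2$.*

PROOF. The identity component $G^0$ has finite index in $G$, so it fixes no nonzero vector. The measure $\mu_t$ is an average of finitely many $G^0$-orbit measures, at points $g_it$ with fixed $g_i\in G$, and $q$ is convex in $\mu$. We may therefore suppose that $G$ is connected and fixes no nonzero vector.

Let $M=\sum_{i=1}^r(g_i-g_i')$, where all $2r$ matrices are independent and Haar distributed. By Jensen's inequality,

$$q(t)^r\le E|\hat\mu_t(X_1-X_2)|^{2r}=E|\varphi(Mt)|^2 .\tag{2.4}$$

The Haar mean of $g$ is the projection on the fixed vectors, which is zero. By the law of large numbers, for some $r$ there are $g_1',\dots,g_r'$ whose sum has operator norm less than $r$. With these, and with every $g_i$ the identity, $M$ is invertible. Fix this $r$.

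Thus $\det M$ is a real analytic function, not identically zero, on the compact connected manifold $G^{2r}$. It follows that

$$P(|\det M|<x)\le Cx^c,\qquad x>0.$$

Indeed, by the Weierstrass preparation theorem, near each zero $\det M$ is a nonvanishing factor times a monic polynomial in one local coordinate. A monic polynomial of degree $k$ has modulus less than $x$ on a set of length at most $2kx^{1/k}$.

Take independent copies $M_1,\dots,M_l$ of $M$, with $cl>1$. Since $|\varphi|\le1$, (2.4) yields

$$\int q^{rl}dt\le E\int\prod_{j=1}^l|\varphi(M_jt)|^2dt\le\|\varphi\|_2^2\,E\min_j|\det M_j|^{-1}.$$

The last expectation is $\int_0^\infty P(|\det M|<1/y)^l\,dy<\infty$. ∎

From now on $\beta=(d-1)/(d+1)$, so that $1-\beta=2/(d+1)$.

THEOREM 2.2. *Let $G=O(d)$, $d\ge2$, and $f\in L_2$. Then $q(t)\le C|t|^{1-d}$. If also $f\in L_{(d+1)/2}$, then $\lambda(t)\le C|t|^{-d\beta}$.*

PROOF. We use two classical facts about the uniform measure $\mu$ on the unit sphere [12, Chapters VIII and IX]. The first is $|\hat\mu(x)|\le C|x|^{-(d-1)/2}$. The second is the Stein–Tomas theorem: the function $x\mapsto\int e_x\bar w\,d\mu$ has norm at most $C\|w\|_\mu$ in $L_{2/\beta}(\mathbb R^d)$.

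The first gives $q(t)\le C|t|^{1-d}E|X_1-X_2|^{1-d}$. The expectation is finite, since the density of $X_1-X_2$ is bounded by $\|f\|_2^2$. The second, with Hölder's inequality and a dilation by $|t|$, gives $\lambda(t)\le C\|f\|_{(d+1)/2}|t|^{-d\beta}$. ∎

**3. A class of estimator sequences.** For $n\ge2$, let $T(t)=n\int|\tilde\varphi_n|^2d\mu_t$. We consider estimators (1.1) with

$$A_n(t)=\frac n{n-1}\Big(1-\frac1{T(t)}\Big)\mathbf 1\{T(t)\ge1+\epsilon(t)\}.\tag{3.1}$$

The threshold $\epsilon(t)\in[0,1]$ is measurable and $G$-invariant, and may depend on the sample. If $A_n\tilde\varphi_n\notin L_2$, we use the estimate $0$, which only lowers the error.

The following notation applies to any probability measure $\mu$. Write $\langle w,w'\rangle=\operatorname{Re}\int w\bar w'd\mu$, and put

$$Z=\sqrt n(\tilde\varphi_n-\varphi),\qquad \zeta=\langle Z,\varphi\rangle/\sqrt\rho,\qquad \eta=\|Z\|_\mu^2-(1-\rho),$$

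with $\zeta=0$ if $\rho=0$. Put also

$$S=n\rho,\qquad s=(n-1)\rho,\qquad m=1+s,\qquad \xi=\sqrt S\,\zeta .$$

Then $a=S/m=\frac n{n-1}(1-1/m)$, and

$$T=n\|\tilde\varphi_n\|_\mu^2=m+2\xi+\eta .\tag{3.2}$$

THEOREM 3.1. *Every estimator (3.1) satisfies*

$$nI_n^2-K_n\le240\int a\lambda\,dt+240\,E\int\big(a\epsilon+\eta^2\mathbf 1\{|\eta|\ge\epsilon/8\}\big)\,dt .\tag{3.3}$$

PROOF. Fix $t$, and take $\mu=\mu_t$, $A=A_n(t)$ and $N=|\xi|+|\eta|$. Expanding the squares gives

$$\mathcal E:=n\|A\tilde\varphi_n-\varphi\|_\mu^2-n\|a\tilde\varphi_n-\varphi\|_\mu^2=2(A-a)W+(A-a)^2T,$$

where $W=aT-S-\xi=(2a-1)\xi+a\eta$. Note that $|W|\le N$ and $|T-m|\le2N$.

Suppose that $T\ge1+\epsilon$. Then $|A-a|\le4N/(mT)$, so $\mathcal E\le24N^2/m$. If in addition $N<\epsilon/4$, then $s\ge\epsilon/2$, and hence $N^2/m\le\epsilon s/(8m)\le a\epsilon/8$.

Suppose that $T<1+\epsilon$. Then $A=0$ and $a\le S\le2s\le2\epsilon+4N$, so

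$$\mathcal E\le2aN+2a^2\le4a\epsilon+10aN .$$

If $N\le\epsilon$, this is at most $14a\epsilon$. If $N>\epsilon$, then $S\le6N$ and $aN=SN/m\le6N^2/m$.

In every case, therefore,

$$\mathcal E\le14a\epsilon+60(N^2/m)\mathbf 1\{N\ge\epsilon/4\}.$$

When $|\xi|\ge|\eta|$ we have $N^2/m\le4a\zeta^2$. Otherwise $N\le2|\eta|$. Thus

$$\mathcal E\le14a\epsilon+240a\zeta^2+240\eta^2\mathbf 1\{|\eta|\ge\epsilon/8\}.$$

Integrate over $t$, take expectations, and use $E\zeta^2\le\lambda$. ∎

The second part of the next theorem allows (3.1) to be used at all frequencies, with no cutoff.

THEOREM 3.2. *Let $\sigma=\sqrt q+n^{-1}$, let $p\ge2$ be an integer, and let $0<\gamma<1$. For every $f$ and $\mu$,*

$$[\zeta]_p\le C\sqrt\sigma,\qquad[\eta]_p\le C\sigma,\tag{3.4}$$

*and, for $n\ge n_0$,*

$$E|\eta|^p\mathbf 1\{|\eta|\ge n^{-\gamma}\}\le Cq^{p/2}.\tag{3.5}$$

*Here $C$ and $n_0$ depend only on $p$ and $\gamma$.*

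PROOF. The variable $\sqrt n\,\zeta$ is a sum of $n$ independent centered terms, bounded by $2$ and with variance at most $\lambda$. Bernstein's inequality gives $[\zeta]_p\le C(\sqrt\lambda+n^{-1/2})\le C\sqrt\sigma$.

Let $h(x,y)=\langle e_x-\varphi,e_y-\varphi\rangle$. Separating the diagonal terms of $\|Z\|_\mu^2$, we find

$$\eta=n^{-1}\sum_{i\ne j}h(X_i,X_j)-2\sqrt{\rho/n}\;\zeta .$$

We use the following consequence of the inequality of Giné, Latała and Zinn [6] and the decoupling theorem of [3]. If $h$ is bounded and symmetric, and $Eh(x,X_1)=0$ for all $x$, then

$$\Big[\sum_{i\ne j}h(X_i,X_j)\Big]_p\le C_p\Big(n[h(X_1,X_2)]_2+\sqrt n\,\sup_x[h(x,X_1)]_2+\sup|h|\Big).$$

Our $h$ is the degenerate Hoeffding projection of $\operatorname{Re}\hat\mu(x-y)$, so $Eh(X_1,X_2)^2\le q$. Also $Eh(x,X_1)^2\le4\lambda$ and $|h|\le4$. Since $\sqrt{\rho/n}\le\sqrt{\lambda/n}\le\sigma\le2$, (3.4) follows.

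For (3.5) we distinguish three ranges of $q$. If $q\ge n^{-2}$, then $\sigma\le2\sqrt q$ and (3.4) suffices.

If $n^{-24}\le q<n^{-2}$, then $\sigma\le2/n$. For an integer $r\ge12p/(1-\gamma)$, the left side of (3.5) is at most

$$n^{\gamma r}E|\eta|^{p+r}\le Cn^{-(1-\gamma)r}\le Cn^{-12p}\le Cq^{p/2}.$$

Finally let $q<n^{-24}$. Then $s\le n^{-11}$ and $|\xi|\le2n\sqrt\rho\le2n^{-5}$. By (3.2), $\eta$ differs by at most $1/n$ from

$$T-1=n^{-1}\sum_{i\ne j}\hat\mu(X_i-X_j).$$

Form a graph on $\{1,\dots,n\}$ by joining $i$ and $j$ when $|\hat\mu(X_i-X_j)|>n^{-2}$. If it has $k$ edges, then $|\eta|\le(2k+2)/n$. For large $n$, the event $|\eta|\ge n^{-\gamma}$ thus forces $k>18p^2$. The graph then has more than $6p$ nonisolated vertices, and so contains a forest with $3p$ edges.

There are at most $n^{6p}$ such forests. Remove leaves one at a time, applying (2.3) and Markov's inequality to each leaf conditionally on the other observations. This shows that a given forest is present with probability at most $(n^4\sqrt q)^{3p}$. Hence

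$$P(|\eta|\ge n^{-\gamma})\le(n^6\sqrt q)^{3p}\le q^{3p/4}.$$

Since $|\eta|\le4n\le4q^{-1/24}$, (3.5) follows. ∎

**4. The condition for simultaneous efficiency.** Pickands computed his truncation point from the Lebesgue measure of a level set of $|\tilde\varphi_n|^2$. We use a statistic of the same kind to set the threshold.

THEOREM 4.1. *Suppose that $G$ has no finite orbit other than $\{0\}$. In (3.1) take*

$$\epsilon=1/\log\big(e+\min(\hat V,n)\big),\qquad \hat V=|\{t:T(t)\ge2\}| .$$

*The resulting estimator sequence is efficient at every $f\in\mathcal F$. At every other density in $L_2$ it satisfies $I_n^2=O(J_n^2)$.*

PROOF. Let $\nu$ be as in Theorem 2.1. We take $n$ large and use (3.5) with $\gamma=1/2$.

If $s\ge1/4$, then $a\ge1/5$. If $s<1/4$, then by (3.2) the event $T\ge2$ requires $|\xi|\ge1/4$ or $|\eta|\ge1/4$. These have probabilities at most $16S\le20a$ and $Cq^\nu$. So $P(T\ge2)\le20a+Cq^\nu$ at every $t$, and

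$$E\hat V\le C(1+L_n).$$

As $\epsilon^{-1}$ is at most $\log(e+\hat V)$, it follows that $E\epsilon^{4-4\nu}\le C(1+L_n)$.

Since $\epsilon/8\ge n^{-1/2}$,

$$\eta^2\mathbf 1\{|\eta|\ge\epsilon/8\}\le(8/\epsilon)^{2\nu-2}|\eta|^{2\nu}\mathbf 1\{|\eta|\ge n^{-1/2}\}.$$

By the Cauchy–Schwarz inequality and (3.5) with $p=4\nu$, the expectation of this is at most $C(1+L_n)^{1/2}q^\nu$. Also, by (2.3), Hölder's inequality and $a\le1$,

$$\int a\lambda\,dt\le\int a\sqrt q\,dt\le CL_n^{1-1/(2\nu)}.\tag{4.1}$$

Theorem 3.1 and (2.2) now give

$$I_n^2/J_n^2\le1+C\big(E\epsilon+K_n^{-1/(2\nu)}+K_n^{-1/2}\big).$$

The right side is bounded for every $f\in L_2$.

Let $f\in\mathcal F$, so that $K_n\to\infty$. Almost surely the empirical distribution converges weakly, and then $T(t)/n\to\rho(t)$ for every $t$. Fatou's lemma gives $\liminf\hat V\ge|\{\rho>0\}|=\infty$. Hence $E\epsilon\to0$, and (1.2) holds. ∎

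The converse holds in a strong form. For comparison with part (a) below, the trivial estimator $0$ already has $I_n^2/J_n^2=O(n)$.

THEOREM 4.2. *Suppose that $G$ has a finite orbit other than $\{0\}$, and let any estimator sequence be given.*

*(a) For every positive sequence $\delta_n\to0$, there is a bounded $f\in\mathcal F$ with $I_n^2/J_n^2>n\delta_n$ for infinitely many $n$.*

*(b) There is an $f\in\mathcal F$ with $|\varphi(t)|\le e^{-|t|^2}$ for $|t|\ge1$ and $\limsup I_n^2/J_n^2=\infty$.*

The proof uses a family of densities and a lemma, which will be needed again in Section 5. Fix a bounded density $f_0$ whose characteristic function $\varphi_0$ vanishes for $|t|\ge1/2$. A product of rescaled Fejér densities will do. Let $\Lambda$ contain one point from each pair $\pm u$ of nonzero points of $\mathbb Z^d$. Given weights $b_u\ge1$, let $\Theta$ be the complete metric space of real sequences with $\|\theta\|=\sum_{u\in\Lambda} b_u|\theta_u|\le1/2$. Put

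$$f_\theta(x)=f_0(x)\Big(1+\sum_{u\in\Lambda}\theta_u\cos(u\cdot x)\Big).\tag{4.2}$$

Under $f_0$, the functions $\sqrt2\cos(u\cdot x)$ are centered and orthonormal. So $f_\theta$ is a density, and $f_0/2\le f_\theta\le3f_0/2$. Its characteristic function is

$$\varphi_\theta=\varphi_0+\sum_u\theta_u\psi_u,\qquad\psi_u(t)=\tfrac12\{\varphi_0(t-u)+\varphi_0(t+u)\}.$$

No two terms are nonzero at the same point, and $\kappa=\|\psi_u\|_2^2$ does not depend on $u$. For any estimator put $\hat\theta_u=\kappa^{-1}\operatorname{Re}\int\hat\varphi_n\bar\psi_u\,dt$. Bessel's inequality gives

$$I_n^2\ge\kappa\sum_uE(\hat\theta_u-\theta_u)^2 .\tag{4.3}$$

Call $\theta^*$ a *base point* if it has finitely many nonzero coordinates and $\|\theta^*\|<1/2$.

LEMMA 4.1. *For fixed $n$, $I_n^2$ is lower semicontinuous on $\Theta$ and $K_n$ is continuous. If $O_1,O_2,\dots$ are open subsets of $\Theta$, each having every base point in its closure, then $\bigcap_jO_j$ contains a $\theta$ with $f_\theta\in\mathcal F$.*

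PROOF. The first assertion follows from Fatou's lemma. For the second, $a(1-\rho)$ is a Lipschitz function of $\rho$, and $\theta\mapsto\rho$ is continuous into $L_1$.

Base points are dense, so each $O_j$ is dense. The set of $\theta$ with at least $j$ nonzero coordinates is also open and dense. By Baire's theorem all these sets have a common point. It has infinitely many nonzero coordinates, so its density belongs to $\mathcal F$. ∎

PROOF OF THEOREM 4.2. Choose coordinates in which the first basis vector $v$ has a finite orbit, and let $\Lambda$ contain $v,2v,\dots$. Fix a base point $\theta^*$, with sampling distribution $P_*$. For $\tau>0$, let $U$ consist of the first $\lceil4e^{n\tau^2}\rceil$ multiples $u$ of $v$ with $\theta^*_u=0$. For $u\in U$, let $\theta^u$ be $\theta^*$ with its $u$th coordinate changed to $\tau$. Our choices of $\tau$ will keep these points in $\Theta$.

Because the orbit of $v$ is finite, the change enlarges $\{\rho>0\}$ by at most a fixed number of balls of radius $1/2$. Hence $K_n\le V$ at $\theta^*$ and at every $\theta^u$, where $V$ does not depend on $n$, $\tau$ or $u$.

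Let $\Omega_u=\{|\hat\theta_u|\ge\tau/2\}$. If $\sum_{u\in U}P_*(\Omega_u)\ge1$, then (4.3) gives $I_n^2\ge\kappa\tau^2/4$ at $\theta^*$. Otherwise $P_*(\Omega_u)\le e^{-n\tau^2}/4$ for some $u\in U$. The likelihood ratio of $\theta^u$ to $\theta^*$ has second moment at most $(1+\tau^2)^n\le e^{n\tau^2}$ under $P_*$. By the Cauchy–Schwarz inequality, $\Omega_u$ has probability at most $1/2$ under $\theta^u$, so $I_n^2\ge\kappa\tau^2/8$ there. In either case, at one of these points,

$$I_n^2/J_n^2\ge\kappa n\tau^2/(8V).\tag{4.4}$$

For (a), take $b_u=1$ and $O_j=\bigcup_{n\ge j}\{I_n^2>n\delta_nJ_n^2\}$. With $\tau$ fixed and arbitrarily small, and then $n$ large, (4.4) shows that $\theta^*$ lies in the closure of $O_j$.

For (b), take $b_u=\exp\{(|u|+1)^2\}$, which enforces the bound on $|\varphi|$, and $O_j=\bigcup_{n\ge j}\{I_n^2>jJ_n^2\}$. Hold $n\tau^2$ at a value exceeding $8Vj/\kappa$ and let $n\to\infty$. The set $U$ stays fixed, so $\theta^u\to\theta^*$ for each $u\in U$. Again $\theta^*$ lies in the closure of $O_j$.

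Lemma 4.1 completes both parts. ∎

**5. The rate of approach to efficiency.** In this section $G=O(d)$ and $d\ge2$. For $R=2,4,8,\dots$, let $B_R=\{R/2\le|t|<R\}$ and

$$\hat x_R=\max\Big\{R^{-1/4},\;R^{-(d+1)/2}\int_{B_R}\min(T-1,1)\,dt\Big\}.$$

Take $\epsilon=1$ on the open unit ball. On $B_R$ take

$$\epsilon=\begin{cases}R^{-(d-1)/2}\min(\hat x_R^{-1/4},\hat x_R^{-1}),&R\le n^{2/d},\\ n^{-\beta},&R>n^{2/d}.\end{cases}\tag{5.1}$$

Since $\hat x_R^{-1/4}\le R^{1/16}$, we have $\epsilon\le1$.

THEOREM 5.1. *The estimator sequence given by (3.1) and (5.1) is efficient at every $f\in\mathcal F$. For every density $f\in L_2\cap L_{(d+1)/2}$ there is a constant $C$ such that, for all large $n$,*

$$I_n^2/J_n^2\le1+CK_n^{-\beta}.$$

We first identify the quantity which $\hat x_R$ estimates. Put

$$x_R=R^{-(d+1)/2}\int_{B_R}a\,dt,\qquad y_R=\max(x_R,R^{-1/4}).$$

If $R\le n^{2/d}$, then $n^{-1}\le R^{-d/2}$, so Theorem 2.2 gives

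$$\sigma\le CR^{-(d-1)/2}\le CR^{-1/2}\quad\text{on }B_R.\tag{5.2}$$

LEMMA 5.1. *Let $f\in L_2$ and $r>0$. For all $R\le n^{2/d}$, the inequalities $y_R/5\le\hat x_R\le4y_R$ hold with probability at least $1-CR^{-r}$.*

PROOF. Put $\Delta=T-m$ and $B'=\{t\in B_R:s\le1/2\}$, and let

$$Q=\int_{B'}\Delta\,dt,\qquad H=\int_{B_R}(2+2|\Delta|/m)\mathbf 1\{|\Delta|>m/8\}\,dt .$$

On $B'$ we have $a/2\le s\le3a/2$ and $\min(T-1,1)=s+\Delta-(T-2)_+$. There $(T-2)_+$ is at most the integrand of $H$. On the rest of $B_R$ we have $1/3\le a\le1$. There $\min(T-1,1)$ lies in $[-1,1]$, and it is at least $1/4$ when $|\Delta|\le m/8$. Therefore

$$\tfrac14\int_{B_R}a\,dt-|Q|-H\le\int_{B_R}\min(T-1,1)\,dt\le3\int_{B_R}a\,dt+|Q| .\tag{5.3}$$

By (3.2), (3.4) and (5.2), $[\Delta/m]_p\le CR^{-1/4}$ on $B_R$ for every $p$. Taking $p$ large gives $EH\le CR^{-r}$.

To bound $Q$ we may suppose that $|B'|>0$. The set $B'$ is nonrandom and invariant, so $Q/|B'|$ is the variable $T-m$ belonging to the uniform distribution on $B'$. Mark the quantities for this measure with a prime. Then $q'\le\|\varphi\|_2^2/|B'|$, and so

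$$|B'|\sigma'\le CR^{d/2},\qquad|B'|S'=\int_{B'}S\,dt\le\tfrac32x_RR^{(d+1)/2}.$$

By (3.2) and (3.4), $[Q]_p\le C|B'|(\sqrt{S'\sigma'}+\sigma')$. Hence

$$R^{-(d+1)/2}[Q]_p\le C\big(\sqrt{x_RR^{-1/2}}+R^{-1/2}\big)\le CR^{-1/8}y_R .$$

By Markov's inequality, $R^{-(d+1)/2}(|Q|+H)\le y_R/20$ with probability at least $1-CR^{-r}$. On this event (5.3) gives $\hat x_R\le 4y_R$. It also gives $\hat x_R\ge y_R/5$ when $y_R=x_R$. When $y_R=R^{-1/4}$, the lower bound holds by definition. ∎

PROOF OF THEOREM 5.1. Let $F=a\epsilon+\eta^2\mathbf 1\{|\eta|\ge\epsilon/8\}$. We show that, for every $f\in L_2$ and large $n$,

$$E\int F\,dt\le C(1+L_n^{1-\beta}).\tag{5.4}$$

The unit ball contributes $O(1)$, by (3.4).

Consider next the shells with $R>n^{2/d}$. The term $a\epsilon$ contributes at most $n^{-\beta}L_n\le CL_n^{1-\beta}$, by (2.2). For the other term, use Theorem 2.2 and (3.5) with $\beta<\gamma<1$. Its contribution is at most

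$$Cn^{\beta p}\int_{|t|\ge n^{2/d}/2}|t|^{-(d-1)p/2}dt\le Cn^{2+\beta p-(d-1)p/d}.$$

This is bounded for a large fixed $p$, because $\beta<(d-1)/d$.

Now let $R\le n^{2/d}$, and apply Lemma 5.1 with $r=2d+2$. Since $[F]_2\le C$, the exceptional event contributes at most $CR^{d-r/2}=C/R$ on $B_R$. Outside that event, $\epsilon$ lies within constant factors of the nonrandom number $R^{-(d-1)/2}\min(y_R^{-1/4},y_R^{-1})$. As $y_R\ge x_R$, we then have

$$\int_{B_R}a\epsilon\,dt\le CR\min(1,x_R^{3/4}).$$

The term in $\eta$ contributes at most $CR$, by (3.4) and (5.2). If $y_R\le1$, its indicator requires $|\eta|\ge cR^{-(d-1)/2}y_R^{-1/4}$, and (3.4) with $p=34$ improves the bound to $CRy_R^8$. Since $y_R^8\le x_R^8+R^{-2}$, we conclude in all cases that

$$E\int_{B_R}F\,dt\le CR\min(1,x_R^{3/4})+C/R .$$

Put $R_0=L_n^{1-\beta}$. Then $x_R\le(R_0/R)^{(d+1)/2}$. Because $3(d+1)/8>1$, summation over dyadic $R$ gives at most $C(1+R_0)$. This proves (5.4).

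Efficiency on $\mathcal F$ follows from (3.3), (4.1), (5.4) and (2.2). If $f\in L_{(d+1)/2}$, split the first integral in (3.3) at $|t|^d=L_n$ and use Theorem 2.2:

$$\int a\lambda\,dt\le C\int_{|t|^d\le L_n}|t|^{-d\beta}dt+CL_n^{-\beta}\int a\,dt\le CL_n^{1-\beta}.$$

Thus $nI_n^2-K_n\le C(1+L_n^{1-\beta})\le CK_n^{1-\beta}$. Divide by $K_n$. ∎

The last theorem shows that this rate cannot be improved. The size $k_n$ of the example may be prescribed, from arbitrarily slow growth up to a power of $n$.

THEOREM 5.2. *There are positive constants $c,c',C$, depending only on $d$, with the following property. Let $k_n\to\infty$ with $k_n\le n^{1/3}$, and let any estimator sequence be given. Then there is a bounded $f\in\mathcal F$ such that, for infinitely many $n$,*

$$K_n<Ck_n\qquad\text{and}\qquad nI_n^2-K_n>ck_n^{1-\beta}.\tag{5.5}$$

*For these $n$, $I_n^2/J_n^2\ge1+c'K_n^{-\beta}$.*

PROOF. Use the family (4.2) with $b_u=1$, and let $O_j$ be the open set on which (5.5) holds for some $n\ge j$. Fix a base point $\theta^*$. By Lemma 4.1, it suffices to find, for each large $n$, a point satisfying (5.5), with these points tending to $\theta^*$. We find it by averaging over a prior distribution.

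Let $R=\lfloor k_n^{1-\beta}\rfloor$ and $w=2\sqrt d+2$. Consider the $R$ shells

$$\Sigma_j=\{t:jw\le|t|<(j+1)w\},\qquad R<j\le2R .$$

For large $n$ they miss a fixed centered ball $B$ containing the support of $\varphi_{\theta^*}$. By counting unit cubes, we can choose an integer $D$ of exact order $R^{d-1}$ such that each $\Sigma_j$ contains a set $\Lambda_j$ of $D$ points of $\Lambda$, all at distance at least $1$ from its boundary. Then $|\Sigma_j|\le C_1D$, where $C_1$ depends only on $d$.

Define $\tau>0$ by $n\tau^2=D^{-1/2}$. Let the $\iota_j$ be Bernoulli variables with mean $\alpha\le1/2$, and let the $\omega_u$ be symmetric signs, all independent. Put $\theta_u=\tau\iota_j\omega_u$ for $u\in\Lambda_j$, and $\theta_u=\theta_u^*$ elsewhere. For every outcome,

$$\|\theta-\theta^*\|\le RD\tau\le Ck_n^{(3d+1)/(2d+2)}n^{-1/2}\to0 .$$

We first bound $K_n$ from above. Take $A_n=1$ on $B$, $A_n=z$ on the shells with $\iota_j=1$, and $A_n=0$ elsewhere. A shell with $\iota_j=1$ has $n\int_{\Sigma_j}|\varphi_\theta|^2dt=\kappa\sqrt D$, so it contributes at most $(1-z)^2\kappa\sqrt D+z^2C_1D$ to $nI_n^2$. The minimum over $z$ is

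$$\kappa\sqrt D-\frac{\kappa^2D}{\kappa\sqrt D+C_1D}\le\kappa\sqrt D-c_1,\qquad c_1=\frac{\kappa^2}{\kappa+C_1}.$$

Consequently

$$K_n\le|B|+(\kappa\sqrt D-c_1)\sum_j\iota_j .\tag{5.6}$$

As $R\sqrt D$ has order $k_n$, the first inequality of (5.5) holds for every outcome when $n$ is large.

Next we bound the average error of the given estimator from below. Fix $j$ and condition on all coordinates outside $\Lambda_j$. Let $f_*$ be the density when $\iota_j=0$, and let $E_*$ denote expectation under it. For $\omega\in\{-1,1\}^{\Lambda_j}$, let $\ell_\omega$ be the likelihood ratio of the sample, relative to $f_*$, when $\iota_j=1$.

The posterior mean of the vector $\iota_j\omega$ is $\alpha E_\omega(\omega\ell_\omega)/\bar\ell$, where $\bar\ell=1-\alpha+\alpha E_\omega\ell_\omega\ge1/2$. So every estimator of this vector has average squared error at least

$$\alpha D-\alpha^2E_*\frac{|E_\omega(\omega\ell_\omega)|^2}{\bar\ell}\ \ge\ \alpha D-2\alpha^2E_{\omega,\omega'}\big\{(\omega\cdot\omega')\,E_*(\ell_\omega\ell_{\omega'})\big\},\tag{5.7}$$

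where $\omega'$ is an independent copy of $\omega$. Direct calculation gives

$$0\le E_*(\ell_\omega\ell_{\omega'})=(1+\tau^2\omega^\top\Gamma\omega')^n\le\exp(D^{-1/2}\omega^\top\Gamma\omega'),$$

with

$$\Gamma_{uv}=\int_{\{f_0>0\}}\cos(u\cdot x)\cos(v\cdot x)\frac{f_0(x)^2}{f_*(x)}\,dx .$$

Since $f_*\ge f_0/2$, the eigenvalues of $\Gamma$ lie in $[0,1]$. Hence

$$E_{\omega'}\exp(2D^{-1/2}\omega^\top\Gamma\omega')\le\exp(2|\Gamma\omega|^2/D)\le e^2 .$$

Also $E(\omega\cdot\omega')^2=D$. By the Cauchy–Schwarz inequality, (5.7) is at least $\alpha D-2e\alpha^2\sqrt D$.

Multiply by $\kappa n\tau^2$, sum over $j$, and use (4.3). The prior mean of $nI_n^2$ is then at least $R\kappa(\alpha\sqrt D-2e\alpha^2)$. On subtracting the prior mean of (5.6), the terms in $\sqrt D$ cancel. The prior mean of $nI_n^2-K_n$ is therefore at least

$$R\alpha(c_1-2e\kappa\alpha)-|B| .$$

Choose $\alpha=c_1/(4e\kappa)$, which is less than $1/2$. For large $n$ the last expression exceeds $\alpha c_1k_n^{1-\beta}/4$. Some outcome thus satisfies (5.5). The final assertion of the theorem follows from the two inequalities of (5.5). ∎

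**6. Discussion.** Theorem 4.1 applies to $O(d)$ for $d\ge2$, and to $O(d_1)\times O(d_2)$ for $d_1,d_2\ge2$. It even applies to the circle acting on $\mathbb C^k$ by scalar multiplication, where the competing kernel is an arbitrary function of $2k-1$ real variables. Theorem 4.2 applies to every finite group, and to the rotations about an axis in $\mathbb R^3$. In particular, the class of [8] cannot be enlarged to all of $\mathcal F$ on the line.

The closest earlier results concern smaller families of kernels. Stone [13] selects the bandwidth of a fixed kernel under boundedness assumptions. Rigollet and Tsybakov [10] match the best bandwidth in $\mathbb R^d$, for bounded densities and a kernel whose transform decreases along rays, with a factor $1+O(1/\log n)$ and a remainder $O(n^{-1}\log^3n)$. On the line, Rigollet [9] competes with monotone transforms, and Efromovich [5] with blockwise constant ones for square integrable densities. Bernacchia and Pigolotti [2] and Thornton [14] estimate the Watson–Leadbetter kernel frequency by frequency on the line, where Theorem 4.2 applies.

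The gain over monotone transforms can be unbounded. In (4.2), with $d\ge2$, put $\theta_u=(2^{jd}/n_j)^{1/2}$ at $u=(2^j,0,\dots,0)$, with $n_j$ increasing fast enough, and $\theta_u=0$ elsewhere. At $n=n_j$, retaining the unit ball and the first $j$ occupied shells gives $K_n\le C2^{j(d-1)}$. A nonrandom $A_n$ which decreases in $|t|$ is either at most $1/2$ on the $j$th shell, or at least $1/2$ on the whole ball inside it. Either way, $nI_n^2\ge c2^{jd}$.

Several ingredients are borrowed. The rule (3.1) is essentially the Efromovich–Pinsker rule of [5], with a single orbit in place of a block, and [5] also uses the inequality of [6]. Shrinkage of $\tilde\varphi_n$ in one space $L_2(\mu)$ is studied in [7]. Weighting by spherical shells in frequency is established practice in electron microscopy [11]. Lowering a threshold as more signal is detected is an idea of [1]. Theorem 4.2 combines a standard category argument with the familiar difficulty of locating one nonzero coefficient among many [4]. We believe that Theorem 4.1, the resulting orbit criterion, and the matching bounds of Section 5 are new.

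Three questions remain open. For square integrable densities outside $\mathcal F$, Theorem 4.1 gives a bounded ratio only. For $d\ge4$, the rate (1.3) is proved only under the additional condition $f\in L_{(d+1)/2}$. Finally, we have not determined the best rate for the other groups covered by Theorem 4.1.

REFERENCES

[1] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** 584–653.

[2] Bernacchia, A. and Pigolotti, S. (2011). Self-consistent method for density estimation. *J. Roy. Statist. Soc. Ser. B* **73** 407–422.

[3] de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* **23** 806–816.

[4] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

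[5] Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* **36** 1127–1155.

[6] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

[7] Muandet, K., Sriperumbudur, B., Fukumizu, K., Gretton, A. and Schölkopf, B. (2014). Kernel mean shrinkage estimators. arXiv:1405.5505.

[8] Pickands, J., III (1969). Efficient estimation of a probability density function. *Ann. Math. Statist.* **40** 854–864.

[9] Rigollet, P. (2006). Adaptive density estimation using the blockwise Stein method. *Bernoulli* **12** 351–370.

[10] Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16** 260–280.

[11] Rosenthal, P. B. and Henderson, R. (2003). Optimal determination of particle orientation, absolute hand, and contrast loss in single-particle electron cryomicroscopy. *J. Mol. Biol.* **333** 721–745.

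[12] Stein, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals.* Princeton Univ. Press.

[13] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

[14] Thornton, M. A. (2026). Kernel density estimation by spectral decomposition: data-driven tapering and superposition. arXiv:2606.15450.

[15] Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* **34** 480–491.
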